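# A Reduced-rank Estimator Whose Degrees of Freedom Equal Its Number of Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the lasso, the degrees of freedom spent on selection are exactly repaid by shrinkage. We ask whether a reduced-rank estimator in multivariate regression can have the same property, so that the parameter count $r(p+q-r)$ at the fitted rank is an unbiased estimator of its degrees of freedom. We show that no penalty on the singular values, convex or not, achieves this with a fit of intermediate rank. We then construct a continuous estimator that does, for every signal and in all dimensions. It is given by an explicit recursion, lies between soft and hard thresholding, and is unique under natural conditions. With an explicit threshold it also satisfies an oracle inequality with leading constant one on both bias and variance, for every signal whose effective rank is small relative to the dimension. In particular it is adaptively asymptotically minimax with the exact constant, which neither soft nor hard thresholding is.

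## 1 Introduction

Consider the multivariate regression model
$$Y=XB+E,$$
with $q$ responses, a fixed design $X$ of rank $p$, and independent $N(0,\sigma^2)$ errors. A mean matrix $XB$ of rank $r$ has
$$\kappa(r)=r(p+q-r)$$
free parameters. This count is traditionally used as the degrees of freedom of a rank-$r$ fit.

Mukherjee, Chen, Wang and Zhu (2015) showed that it is too small for reduced-rank regression. Their unbiased estimator can be written as
$$\kappa(r)+\sum_{k\le r<l}\frac{2d_l^2}{d_k^2-d_l^2},\tag{1}$$
where the $d_k$ are the singular values of the least squares fit. Hansen (2018) verified the conditions of Stein's lemma for this formula. Related expressions are given by Candès, Sing-Long and Trzasko (2013), Yuan (2016), Mazumder and Weng (2020), and Yang, Wang and Yang (2026).

Mukherjee et al. interpret the sum in (1) as the cost of searching for latent factors. They remark, by analogy with the lasso, that shrinking the singular values can compensate for it. For the lasso the compensation is exact: the degrees of freedom equal the expected dimension of the selected model (Zou, Hastie and Tibshirani, 2007; Tibshirani and Taylor, 2012). The obvious matrix analogue, soft thresholding of the singular values, compensates too much. This leads to the question studied here. *Is there a way of shrinking the singular values that cancels the cost of the search exactly, whatever the value of $B$?*

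The works above start from an estimator and compute its degrees of freedom. The closest attempts we know in the reverse direction are the following two. Mazumder, Friedman and Hastie (2011) calibrate scalar thresholding rules to have given degrees of freedom under a null model. Ma and Ping (2017) make a denoiser asymptotically divergence-free by subtracting a multiple of its input, which would destroy low rank. We require a low-rank fit and an identity that holds at every signal in finite samples.

The answer is negative for all singular value penalties, because they shrink the retained singular values without looking at the discarded ones. It becomes positive once each singular value is shrunk according to those below it. The resulting estimator also has a smaller asymptotic worst-case risk than the standard thresholding rules.

Section 2 formulates the problem, and Section 3 gives the impossibility result. Section 4 presents the estimator, its degrees of freedom and its uniqueness. Section 5 treats prediction risk, and Section 6 concludes. The proofs are in the Appendix.

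## 2 Degrees of freedom of spectral estimators

We use the reduction of Mukherjee et al. Let the columns of $O$ be an orthonormal basis of the column space of $X$, and set
$$H=O^\top Y=M+\sigma Z,\qquad M=O^\top XB .$$
Here $Z$ is a standard Gaussian $p\times q$ matrix and $M$ is unrestricted. An estimator $F(H)$ of $M$ gives the fit $OF(H)$. Its prediction loss is $\|F(H)-M\|_F^2$, and its degrees of freedom are
$$df(F;M)=\sigma^{-2}\,\mathbb E\langle H-M,F(H)\rangle .$$
They enter the risk through
$$\mathbb E\|F(H)-M\|_F^2=\mathbb E\|H-F(H)\|_F^2+2\sigma^2df(F;M)-\sigma^2pq.\tag{2}$$

Transposing $H$ if necessary, assume $p\ge q$. Write $H=\sum_k d_ku_kv_k^\top$ with $d_1\ge\dots\ge d_q\ge0$. A *spectral estimator* is a measurable map of at most linear growth of the form
$$F(H)=\sum_{k=1}^q\varphi_k(d)\,u_kv_k^\top,\qquad \varphi_1\ge\dots\ge\varphi_q\ge0 .$$

**Definition 2.1.** An estimator $F$ satisfies the *counting identity* if $df(F;M)=\mathbb E\,\kappa(\operatorname{rank}F(H))$ for every $M$.

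The function $M\mapsto df(F;M)$ is the convolution of a Gaussian density with the distributional divergence of $F$. Gaussian convolution is injective on tempered distributions. The counting identity is therefore equivalent to
$$\operatorname{div}F=\kappa(\operatorname{rank}F)\quad\text{in the sense of distributions.}\tag{3}$$

Suppose the $d_k$ are distinct and positive and $\varphi$ is differentiable. The Jacobian of $F$ acts as $\partial\varphi/\partial d$ on the span of the $u_kv_k^\top$. It multiplies $u_kv_l^\top\pm u_lv_k^\top$ by $(\varphi_k\mp\varphi_l)/(d_k\mp d_l)$, and it multiplies $uv_k^\top$ by $\varphi_k/d_k$ when $u$ is orthogonal to every $u_l$. Its trace is the well-known divergence formula (Stein, 1973; Candès et al., 2013), which we arrange as
$$\operatorname{div}F=\sum_{k=1}^qD_k,\qquad D_k=\frac{\partial\varphi_k}{\partial d_k}+(p-q)\frac{\varphi_k}{d_k}+2\sum_{l>k}\frac{d_k\varphi_k-d_l\varphi_l}{d_k^2-d_l^2}.\tag{4}$$
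This formula does not require the $\varphi_k$ to be ordered. The parameter count has a matching decomposition,
$$\kappa(r)=\sum_{k\le r}m_k,\qquad m_k=p+q-2k+1 .$$

## 3 Penalized and thresholding estimators

Most reduced-rank estimators in use fall under one of two descriptions.

**(P)** $F(H)$ minimizes $\frac12\|H-A\|_F^2+\mathcal P(A)$ over $A$. The penalty $\mathcal P$ takes values in $[0,\infty]$, is finite somewhere, and depends only on the singular values of $A$.

**(T)** $F$ is a spectral estimator of locally bounded variation, and each $\varphi_k$ is a function of $d_k$ alone.

Class (P) requires only that minimizers exist. It includes rank constraints and the nuclear norm, Schatten and folded concave penalties. Class (T) is the class studied by Mukherjee et al., under a regularity condition that allows jumps.

**Theorem 3.1.** *If an estimator of type (P) or (T) satisfies the counting identity, then its rank is almost surely $0$ or $q$.*

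The obstruction is visible in (1). The cost of the search depends on the discarded singular values, whereas the shrinkage in (P) and (T) does not.

## 4 Proposed estimator

We solve the equations $D_k=m_k$ one at a time, starting from the smallest retained singular value. If $\varphi_l$ depends only on $d_l,\dots,d_q$ for every $l>k$, then $D_k=m_k$ is a linear ordinary differential equation in $d_k$. This is in the spirit of the triangular solution of Jacobian equations by Knothe (1957).

Fix a threshold $\lambda\ge0$ and a maximal rank $R\in\{1,\dots,q\}$. Put $d_{q+1}=0$ and
$$\ell_k=\max(\lambda,d_{k+1}),\qquad W_k(z)=z^{p-q}\prod_{l=k+1}^q(z^2-d_l^2).$$
Set $\varphi_k=0$ for $k>R$. For $k=R,\dots,1$, set $\varphi_k=\varphi_{k+1}$ if $d_k\le\ell_k$, and otherwise
$$\varphi_k=\frac1{W_k(d_k)}\int_{\ell_k}^{d_k}W_k(z)\Big\{m_k+\sum_{l=k+1}^q\frac{2d_l\varphi_l}{z^2-d_l^2}\Big\}\,dz.\tag{5}$$
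The integrand is a polynomial in $z$, so $\varphi_k$ is piecewise rational in $d$. Denote the resulting estimator by $F_{\lambda,R}$, and let
$$\hat r=\min\big(R,\#\{k:d_k>\lambda\}\big).$$

**Theorem 4.1.** *The map $F_{\lambda,R}$ is continuous. Suppose the singular values of $H$ are distinct and positive. Then $F_{\lambda,R}(H)$ has rank $\hat r$, the weights $s_k=\varphi_k/d_k$ satisfy $1\ge s_1\ge\dots\ge s_q\ge0$, and with $\tau=\max(\lambda,d_{\hat r+1})$,*
$$d_k-\tau\le\varphi_k\le d_k\qquad(k\le\hat r).$$

Thus the fit is a convex combination of the reduced-rank regression fits of ranks $0,\dots,\hat r$. It lies between soft and hard thresholding at level $\tau$.

**Theorem 4.2.** *For all $p,q,\lambda,R,\sigma$ and $M$,*
$$df(F_{\lambda,R};M)=\mathbb E\,\hat r(p+q-\hat r).$$
*In particular, $F_{0,r}$ has rank $r$ almost surely and exactly $r(p+q-r)$ degrees of freedom.*

By (2), Mallows' $C_p$ with the classical parameter count is exactly unbiased for these fits, whether or not the rank is correctly specified. The unbounded sum in (1) has disappeared. The fixed-rank estimator $F_{0,r}$ is scale equivariant and requires no knowledge of $\sigma$.

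Two small cases illustrate (5). If $q=1$, then $s_1=\{1-(\lambda/d_1)^p\}_+$, which for $p=1$ is the scalar lasso. If $p=q=2$, the rank-one fit $F_{0,1}$ has
$$\varphi_1=d_1-\frac{2d_2^2}{d_1+d_2}.$$
At $M=0$ and $\sigma=1$, direct integration gives $\mathbb E d_1^2=2+\pi/2$ and $\mathbb E\{2d_1d_2^2/(d_1+d_2)\}=\pi/2-1$. The first number is the degrees of freedom of reduced-rank regression. The difference of the two is $3=\kappa(1)$.

The recursion is forced by a few qualitative requirements.

**Theorem 4.3.** *Let $F$ be a continuous spectral estimator that has rank $\hat r$ almost everywhere and satisfies the counting identity. Suppose that*

1. *$\varphi$ is continuously differentiable wherever the $d_k$ are distinct and differ from $0$ and $\lambda$;*
2. *$\varphi_k$ depends only on $d_k,\dots,d_q$;*
3. *for $k\le R$, $\varphi_k/d_k\to1$ as $d_k\to\infty$ with $d_{k+1},\dots,d_q$ fixed.*

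*Then $F=F_{\lambda,R}$.*

Condition 2 says that the treatment of a factor is unaffected by the strength of the factors above it. Condition 3 says that the relative shrinkage of a very strong factor is negligible. The estimator $F_{\lambda,R}$ meets all three conditions, by (5) and Theorem 4.1.

## 5 Prediction risk

Let $\theta_1\ge\dots\ge\theta_q$ be the singular values of $M$, and put $\nu=p+q$. The matrix analogue of the ideal risk of Donoho and Johnstone (1994) is
$$\mathcal I(M)=\sum_k\min(\theta_k^2,\sigma^2\nu)=\min_r\Big\{\sum_{k>r}\theta_k^2+\sigma^2r(p+q)\Big\}.$$
We regard $\mathcal I(M)/(\sigma^2\nu)$ as the effective rank of $M$.

**Theorem 5.1.** *Let $F=F_{\lambda,q}$ with*
$$\lambda^2=\sigma^2\Big\{2(p+q)+\frac{pq}{p+q}\Big\}.$$
*There are absolute constants $C,c>0$ such that, for all $p,q$ and $M$,*
$$\mathbb E\|F(H)-M\|_F^2\le C\,\mathcal I(M)+C\sigma^2e^{-c\nu}.$$
*Moreover, for every $\varepsilon>0$ there is a $\delta>0$ such that, whenever $\nu\ge1/\delta$ and $\mathcal I(M)\le\delta\sigma^2\nu^2$,*
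$$\mathbb E\|F(H)-M\|_F^2\le(1+\varepsilon)\,\mathcal I(M)+C\sigma^2e^{-c\nu}.\tag{6}$$

No condition is placed on the aspect ratio, on spectral gaps, or on the largest singular value. The signal may have full rank. In the regime of (6), replacing $r(p+q)$ by $\kappa(r)$ changes $\mathcal I(M)$ by a factor $1+O(\delta)$. The bound is therefore the familiar squared bias plus $\sigma^2$ times the number of parameters, evaluated at the best rank.

No estimator has maximal risk below $\sigma^2\kappa(r)$ over matrices of rank at most $r$. Indeed, this set is a cone, so one may let $\sigma\to0$ near a matrix of rank $r$ and apply the local asymptotic minimax theorem; see also Donoho and Gavish (2014). This gives the following consequence.

**Corollary 5.2.** *If $1\le r\le q$ and $r/p\to0$, the estimator of Theorem 5.1, which does not depend on $r$, satisfies*
$$\sup_{\operatorname{rank}M\le r}\mathbb E\|F(H)-M\|_F^2=\{1+o(1)\}\,\sigma^2r(p+q-r),$$
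*and is asymptotically minimax.*

For comparison, consider square matrices of fixed rank. Gavish and Donoho (2014) found the following asymptotic worst-case risks, in units of $\sigma^2\kappa(r)$.

| Estimator | Worst-case risk |
|---|---|
| Optimally tuned soft thresholding | $3$ |
| Reduced-rank regression at the true rank | $5/2$ |
| Optimally tuned hard thresholding | $3/2$ |

The corresponding value for the proposed estimator is $1$. The oracle inequalities of Bunea, She and Wegkamp (2011) and Koltchinskii, Lounici and Tsybakov (2011) cover arbitrary signals, but lose a constant factor on the variance term.

In the spiked model with fixed rank and fixed normalized signal strengths, the value $1$ is also attained by the optimal shrinkers of Shabalin and Nobel (2013), Nadakuditi (2014) and Gavish and Donoho (2017). We do not improve on their pointwise limits. Nadakuditi's rule, like that of Stein (1973), already uses the rest of the spectrum to shrink each singular value. What is new here is the exact counting identity, together with a bound that is uniform over signals of growing effective rank.

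## 6 Concluding remarks

The exact balance between search and shrinkage that distinguishes the lasso is available in reduced-rank regression, although no singular value penalty produces it. For signals of small effective rank, imposing it costs nothing in first-order minimax risk.

Theorems 3.1 and 4.1–4.3 hold in all dimensions. The sharp constant in Theorem 5.1 uses a known noise level and an effective rank that is small relative to $p+q$. When the two are proportional we have proved only the constant-factor bound. We leave open whether the counting identity is compatible with exact asymptotic minimaxity in that regime.

## References

Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111.

Bunea, F., She, Y. and Wegkamp, M. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Statist.* 39.

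Candès, E., Sing-Long, C. and Trzasko, J. (2013). Unbiased risk estimates for singular value thresholding and spectral estimators. *IEEE Trans. Signal Process.* 61.

Donoho, D. and Gavish, M. (2014). Minimax risk of matrix denoising by singular value thresholding. *Ann. Statist.* 42.

Donoho, D. and Johnstone, I. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.

Gavish, M. and Donoho, D. (2014). The optimal hard threshold for singular values is $4/\sqrt3$. *IEEE Trans. Inform. Theory* 60.

Gavish, M. and Donoho, D. (2017). Optimal shrinkage of singular values. *IEEE Trans. Inform. Theory* 63.

Hansen, N. R. (2018). On Stein's unbiased risk estimate for reduced rank estimators. *Statist. Probab. Lett.* 135.

Hansen, N. R. and Sokol, A. (2014). Degrees of freedom for nonlinear least squares estimation. arXiv:1402.2997.

Knothe, H. (1957). Contributions to the theory of convex bodies. *Michigan Math. J.* 4.

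Koltchinskii, V., Lounici, K. and Tsybakov, A. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39.

Ma, J. and Ping, L. (2017). Orthogonal AMP. *IEEE Access* 5.

Mazumder, R., Friedman, J. and Hastie, T. (2011). SparseNet: coordinate descent with nonconvex penalties. *J. Amer. Statist. Assoc.* 106.

Mazumder, R. and Weng, H. (2020). Computing the degrees of freedom of rank-regularized estimators and cousins. *Electron. J. Statist.* 14.

Mukherjee, A., Chen, K., Wang, N. and Zhu, J. (2015). On the degrees of freedom of reduced-rank estimators in multivariate regression. *Biometrika* 102. arXiv:1210.2464.

Nadakuditi, R. R. (2014). OptShrink. *IEEE Trans. Inform. Theory* 60.

Shabalin, A. and Nobel, A. (2013). Reconstruction of a low-rank matrix in the presence of Gaussian noise. *J. Multivariate Anal.* 118.

Stein, C. (1973). Estimation of the mean of a multivariate normal distribution. *Proc. Prague Symp. Asymptotic Statistics.*

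Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. *Ann. Statist.* 40.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.

Yang, G., Wang, Z. and Yang, G. (2026). Smooth hard-thresholding for singular values with Stein's unbiased risk estimate. arXiv:2606.06632.

Yuan, M. (2016). Degrees of freedom in low rank matrix estimation. *Sci. China Math.* 59.

Zou, H., Hastie, T. and Tibshirani, R. (2007). On the "degrees of freedom" of the lasso. *Ann. Statist.* 35.

## Appendix

### Proof of Theorem 3.1

Fix $0<r<q$. Split $d=(a,e)$ into its first $r$ and last $q-r$ coordinates, and let $S=\{d:\varphi_r(d)>0=\varphi_{r+1}(d)\}$. We must show that $S$ is null. We first check that $F$ has locally bounded variation and that, after removing a null set from $S$,
$$\varphi(a,e)=\varphi(a,e')\quad\text{whenever }(a,e),(a,e')\in S.\tag{7}$$
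For (T) both statements are immediate.

For (P), use the convex potential, as in Hansen and Sokol (2014):
$$\Phi(H)=\sup_A\{\langle A,H\rangle-\tfrac12\|A\|_F^2-\mathcal P(A)\}.$$
It is finite, convex and orthogonally invariant, and every maximizer is a subgradient. At the points of differentiability, which have full measure, the maximizer is unique and $F=\nabla\Phi$. Hence $F$ is spectral and has locally bounded variation. It has linear growth because $\mathcal P\ge0$. On diagonal matrices $A$ supported on the first $r$ coordinates, the objective at $H=\operatorname{diag}(a,e)$ does not involve $e$. So the maximizers at two points $(a,e),(a,e')\in S$ are each optimal for the other point. Uniqueness gives (7).

The absolutely continuous part of $\operatorname{div}F$ is given by (4), with derivatives taken almost everywhere along coordinate lines. Two functions of bounded variation on a line have equal derivatives almost everywhere on the set where they agree. In particular $\partial\varphi_l/\partial d_l=0$ almost everywhere on $S$ for $l>r$. Thus (3) gives, almost everywhere on $S$,
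$$\kappa(r)=J(a,e)+\sum_{k\le r<l}\frac{2d_k\varphi_k}{d_k^2-d_l^2},\tag{8}$$
where $J$ involves only $a$, the values $\varphi_k$ and the derivatives $\partial\varphi_k/\partial d_k$ for $k\le r$.

Suppose $S$ has positive measure. Then so does the set of triples $(a,e,e')$ with $(a,e),(a,e')\in S$. By (7) and the same fact about derivatives, $J(a,e)=J(a,e')$ for almost all such triples. The sum in (8) must then take the same value at $e$ and $e'$. For fixed $a$, however, its coefficients $\varphi_k$ are fixed and positive, so it is strictly increasing in $d_q$. Equality can therefore hold only on a null set of triples, a contradiction. ∎

### Proof of Theorem 4.1

First let the $d_k$ be distinct and positive. The rank is $\hat r$ because (5) is positive for $k\le\hat r$ and $\varphi_k=0$ otherwise. For $k\le\hat r$ and a smooth function $f$, define
$$T_kf(z)=f'(z)+(p-q)\frac{f(z)}z+2\sum_{l>k}\frac{zf(z)-d_l\varphi_l}{z^2-d_l^2}-m_k .$$
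Integrating $(W_kf)'$ and using (5) gives the comparison identity
$$W_k(d_k)\{f(d_k)-\varphi_k\}=W_k(\ell_k)f(\ell_k)+\int_{\ell_k}^{d_k}W_k\,T_kf.\tag{9}$$
Note that $W_k(\ell_k)=0$ for $k<\hat r$, and $\ell_{\hat r}=\tau$. For $f(z)=zs(z)$ we have
$$T_kf=zs'-\Lambda_k(z,s),\qquad \Lambda_k(z,s)=m_k(1-s)-2\sum_{l>k}\frac{d_l^2(s-s_l)}{z^2-d_l^2}.\tag{10}$$
All inductions below run downward in $k$.

*Bounds.* Put $\psi_l=d_l-\varphi_l$. Suppose $0\le\psi_l\le\tau$ for $l>k$, as is the case for $l>\hat r$. The choice $f(z)=z$ gives $T_kf=2\sum_{l>k}d_l\psi_l/(z^2-d_l^2)\ge0$, so $\varphi_k\le d_k$. For $f(z)=z-\tau$, the boundary term in (9) vanishes and
$$T_kf=-(p-q)\frac\tau z-2\sum_{l>k}\frac{z\tau-d_l\psi_l}{z^2-d_l^2}\le0 .$$
Hence $\varphi_k\ge d_k-\tau$.

*Ordering.* We show together that $s_k\ge s_{k+1}$ and $\Lambda_k(d_k,s_k)\ge0$, with $s_{q+1}=0$. The first inequality is clear for $k=\hat r$. For $k<\hat r$ and $z>d_{k+1}$, the induction hypothesis gives
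$$\Lambda_k(z,s_{k+1})\ge\Lambda_{k+1}(d_{k+1},s_{k+1})\ge0 .$$
Then (9) with $f(z)=s_{k+1}z$ yields $s_k\ge s_{k+1}$.

It follows that $\Lambda_k(z,s_k)$ is nondecreasing in $z$. If it were negative at $d_k$, it would be negative on all of $(\ell_k,d_k]$. For $f(z)=s_kz$, the left side of (9) would then be zero and the right side positive. This proves the second inequality.

*Continuity.* Differentiating (5) gives $D_k=m_k$, that is, $d_k\,\partial s_k/\partial d_k=\Lambda_k(d_k,s_k)\ge0$. So every term of $D_k$ in (4) is nonnegative. We claim that
$$0\le\varphi_k-\varphi_{k+1}\le m_k(d_k-\ell_k)\qquad(k\le\hat r).\tag{11}$$
For $k<\hat r$, the term $l=k+1$ of $D_k$ is at least $(\varphi_k-\varphi_{k+1})/(d_k-d_{k+1})$, which gives (11). For $k=\hat r$, it follows from (5) because $W_k$ is nondecreasing on $[\ell_k,\infty)$.

Now allow ties and zeros. Let $k\le R$ and suppose $\varphi_{k+1},\dots,\varphi_q$ are continuous. On the relatively open set $\{d_k>\ell_k\}$, formula (5) is continuous, and (11) extends to this set by density. Off this set, $\varphi_k=\varphi_{k+1}$. Hence $\varphi_k$ is continuous everywhere.

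Finally, tied singular values receive equal values of $\varphi$, and zero singular values receive zero. So $F_{\lambda,R}$ does not depend on the choice of singular vectors. Its continuity follows by taking convergent subsequences of singular vectors. ∎

### Proof of Theorem 4.2

Almost everywhere, $D_k=m_k$ for $k\le\hat r$ and $D_k=0$ for $k>\hat r$. By (4), the pointwise divergence is $\kappa(\hat r)$.

It remains to justify Stein's lemma. The map $F_{\lambda,R}$ is continuous and satisfies $\|F_{\lambda,R}(H)\|_F\le\|H\|_F$. It is semialgebraic by (5) and the Tarski–Seidenberg theorem. The restriction of a semialgebraic function to a coordinate line has finitely many monotone $C^1$ pieces, and their number is bounded uniformly over the lines (van den Dries, 1998).

Each entry of $F_{\lambda,R}$ is therefore locally absolutely continuous on every coordinate line. Its variation on a segment is at most a constant times its supremum there. Thus its partial derivatives are integrable against any Gaussian density. Integration by parts along the lines gives $df=\mathbb E\operatorname{div}F_{\lambda,R}=\mathbb E\kappa(\hat r)$. ∎

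### Proof of Theorem 4.3

Consider the open set where the $d_k$ are distinct, differ from $0$ and $\lambda$, and $\hat r=r$. There (3) and (4) give $\sum_{k\le r}D_k=\kappa(r)$. By condition 2, $D_k$ depends only on $d_k,\dots,d_q$.

Let $k\le r$ and suppose $D_j=m_j$ for all $j<k$. Then $D_k$ does not depend on $d_k\in(\ell_k,\infty)$. Solving the differential equation in (4) gives
$$W_k(d_k)\varphi_k=C_k+\int_{\ell_k}^{d_k}W_k(z)\Big\{D_k+\sum_{l>k}\frac{2d_l\varphi_l}{z^2-d_l^2}\Big\}dz,$$
with $C_k$ independent of $d_k$. Since $W_k$ has degree $m_k-1$, we get $\varphi_k/d_k\to D_k/m_k$ as $d_k\to\infty$. Condition 3 forces $D_k=m_k$, and by induction this holds for all $k\le r$.

If $k<q$ and $\ell_k=d_{k+1}$, then $W_k(\ell_k)=0$ and $\varphi_k$ is locally bounded. Otherwise $\ell_k=\lambda$, and continuity of $F$ together with the rank condition forces $\varphi_k\to0$ as $d_k\downarrow\lambda$. In both cases $C_k=0$. Thus (5) holds almost everywhere, and $F=F_{\lambda,R}$ by continuity. ∎

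### Proof of Theorem 5.1

Take $\sigma=1$ and write $\mathcal I=\mathcal I(M)$. The letters $C,c$ denote positive absolute constants. We use $pq\le\nu^2/4$ throughout.

**Step 1: the noise spectrum.** For $t\in[0,1]$, let
$$H_t=M+\sqrt tZ,\qquad \lambda_t^2=\nu+t\nu+t^2pq/\nu,$$
so that $\lambda_1=\lambda$. For $x\ge\lambda_t^2$, let $\vartheta_t(x)\ge\nu$ be the larger root of
$$x=\vartheta+t\nu+t^2pq/\vartheta,$$
and put $b_t(x)=tpq/\vartheta_t(x)$. The function $\vartheta_t$ inverts the outlier location map of Benaych-Georges and Nadakuditi (2012). We drop the subscript when $t=1$, and read $(\vartheta_t(x)-\nu)_+$ as zero for $x<\lambda_t^2$. Direct calculation gives
$$x\le\tfrac94\vartheta_t,\qquad1\le\vartheta_t'\le\tfrac43,\qquad|\vartheta_t''|\le C/x,\qquad\partial_t\vartheta_t=-(\nu+2b_t)\vartheta_t',\tag{12}$$
and
$$b_t\le\nu/4,\qquad xb=(p+b)(q+b).\tag{13}$$

Let $\rho=\sqrt p+\sqrt q$. We have $\lambda_t^2-t\rho^2=(\sqrt\nu-t\sqrt{pq/\nu})^2\ge\nu/4$ and $\lambda_t+\sqrt t\rho\le3\sqrt\nu$. Hence $\lambda_t-\sqrt t\rho\ge\sqrt\nu/12$. Define
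$$K=\#\{k:\theta_k>\sqrt\nu/40\},\qquad \mathcal G=\{\|Z\|_{op}\le\rho+\sqrt\nu/40\}.$$
Then $K\nu\le C\mathcal I$, and Gaussian concentration gives $\mathbb P(\mathcal G^c)\le e^{-c\nu}$. On $\mathcal G$, Weyl's inequality gives
$$d_{l}(H_t)\le\sqrt t\rho+\sqrt\nu/20\le\lambda_t-\sqrt\nu/30\qquad(l>K).\tag{14}$$
In particular $\hat r\le K$ on $\mathcal G$. On this event define
$$\hat b_t(x)=\sum_{l>K}\frac{d_l(H_t)^2}{x-d_l(H_t)^2},\qquad \Xi=\sup_{0\le t\le1}\ \sup_{x\ge\lambda_t^2}\frac x{\nu^2}|\hat b_t(x)-b_t(x)|,$$
and set $\Xi=0$ off it. We claim that
$$\Xi\le C,\qquad\text{and}\qquad\mathbb E\,\Xi\to0\ \text{ if }\nu\to\infty\text{ and }\mathcal I/\nu^2\to0.\tag{15}$$

To see this, let $f(z)=(x/\nu)z^2/(x-z^2)$ on $[0,\lambda_t-\sqrt\nu/30]$, extended as a constant to the right. Uniformly in $x$ and $t$, this function is nondecreasing, bounded by $C$, and $C/\sqrt\nu$-Lipschitz. Together with (12), this proves $\Xi\le C$.

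The matrix $M$ is the sum of a matrix of rank $K$ and one of squared Frobenius norm at most $\mathcal I$. Interlacing and Mirsky's inequality therefore give
$$\Big|\frac x\nu\hat b_t(x)-\sum_lf(\sqrt t\,d_l(Z))\Big|\le C(K+\sqrt{\mathcal I})=o(\nu).$$
The quantity $xb_t(x)/\nu$ is $q$ times the integral of $f(\sqrt t\,\cdot)$ against the Marchenko–Pastur singular value law for a $p\times q$ matrix. Along a subsequence with $q/p$ bounded below, the Marchenko–Pastur theorem in the bounded Lipschitz metric gives $\Xi\to0$ in probability. Along a subsequence with $q/p\to0$, we have $\Xi\le Cq/\nu\to0$. This proves (15).

**Step 2: a lower bound for the large singular values.** Write $x_k=d_k(H)^2$. We show that
$$\mathbb E\sum_k(\vartheta(x_k)-\nu)_+\ge\sum_k(\theta_k^2-\nu)_+-CK(K+\nu\mathbb E\Xi)-Ce^{-c\nu}.\tag{16}$$
The argument follows the characteristics of the noise flow, a standard device for Dyson Brownian motion.

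Let $\chi$ be smooth and convex, zero on $(-\infty,0]$, with $0\le\chi'\le1$ and $\chi''$ compactly supported. Set $g_t=\chi(\vartheta_t-\nu)$, extended by zero below $\lambda_t^2$, and let $G(t,A)=\operatorname{tr}g_t(A^\top A)$. For $\xi_k=d_k(H_t)^2$, formulas (4) and (12) give
$$(\partial_t+\tfrac12\Delta)G=\sum_k\Big[\{m_k-\nu-2b_t(\xi_k)\}g_t'(\xi_k)+2\xi_kg_t''(\xi_k)+2\sum_{l>k}\xi_l\frac{g_t'(\xi_k)-g_t'(\xi_l)}{\xi_k-\xi_l}\Big].$$
The first term is read as zero when $\xi_k<\lambda_t^2$.

Uniformly in $\chi$, we have $0\le g_t'\le4/3$ and $g_t''(x)\ge-C/x$. Hence $\xi_kg_t''(\xi_k)$ and each summand of the inner sum are at least $-C$. The whole expression is therefore always at least $-C\nu^2$.

On $\mathcal G$, only indices $k\le K$ contribute, by (14). For such $k$, the terms with $l>K$ add up to $2\hat b_t(\xi_k)g_t'(\xi_k)$, and $m_k\ge\nu-2K$. So on $\mathcal G$ the expression is at least $-CK(K+\nu\Xi)$.

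Now integrate $\frac d{dt}\mathbb EG(t,H_t)=\mathbb E(\partial_t+\frac12\Delta)G$ over $[0,1]$ and let $\chi$ increase to the positive part. Since $\vartheta_0(x)=x$, this gives (16).

**Step 3: use of the counting identity.** With $\psi_k=d_k-\varphi_k$, put
$$\mathcal E=\sum_{k\le\hat r}\{\psi_k^2-b(x_k)\}_+ .$$
Theorem 4.1 gives $\mathcal E\le\lambda^2\hat r$. For $k\le\hat r$ we have
$$b(x_k)+2m_k\le b(x_k)+2\nu=x_k-(\vartheta(x_k)-\nu).$$
Theorem 4.2, together with (2) and (16), now yields
$$\begin{aligned}\mathbb E\|F(H)-M\|_F^2&\le\mathbb E\|H\|_F^2-pq-\mathbb E\sum_k(\vartheta(x_k)-\nu)_++\mathbb E\mathcal E\\&\le\mathcal I+CK(K+\nu\mathbb E\Xi)+\mathbb E[\mathcal E1_{\mathcal G}]+Ce^{-c\nu}.\end{aligned}\tag{17}$$
On $\mathcal G$ we have $\mathcal E\le CK\nu\le C\mathcal I$. This proves the first assertion of the theorem.

For (6), consider any sequence of problems with $\nu\to\infty$ and $\mathcal I/\nu^2\to0$, so that $K/\nu\to0$. By (15) and (17), it suffices to prove
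$$\mathbb E[\mathcal E1_{\mathcal G}]=o(K\nu).\tag{18}$$
The left side is zero if $K=0$, so assume $K\ge1$. Fix $\eta\in(0,1)$ and set $h=K/(\eta\sqrt\nu)$.

**Step 4: shrinkage away from the threshold.** For $x\ge\lambda^2$ define
$$y_0(x)=\frac{2b(x)}{\nu+2b(x)},\qquad j(x)=\frac{9K}{9K+x-\lambda^2},\qquad y(x)=y_0(x)+\frac{\eta\nu}x+j(x).$$
We claim that, far enough along the sequence, on $\mathcal G\cap\{\Xi\le\eta/8\}$,
$$1-s_k\le y(x_k)\qquad(k\le\hat r).\tag{19}$$

The function $y$ is decreasing and $y(\lambda^2)\ge1$. By (12), $y_0\le C\nu/x$ and $|y_0'|\le C\nu/x^2$. Eventually $9K\le\lambda^2\le9\nu/4$, and then for $\lambda^2\le\xi<x$,
$$\xi\,\frac{y(\xi)-y(x)}{x-\xi}\le\frac{C\nu}x+\frac{\xi\,j(x)}{9K+\xi-\lambda^2}\le\frac{C\nu}x+\frac{\nu}{4K}j(x).\tag{20}$$
Letting $\xi\uparrow x$ gives the same bound for $-xy'(x)$.

We prove (19) by downward induction, applying (9) to $f(z)=z\{1-y(z^2)\}$. The boundary term is nonpositive. With $x=z^2$, formula (10) reads
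$$-T_kf=m_ky(x)+2xy'(x)+2\sum_{k<l\le K}\frac{x_l\{y(x)-(1-s_l)\}}{x-x_l}-2\hat b(x)\{1-y(x)\}.$$
For $k<l\le K$, put $\xi=\max(x_l,\lambda^2)$. Then $1-s_l\le y(\xi)$, by induction if $l\le\hat r$ and because $y(\lambda^2)\ge1$ otherwise. So the $l$th summand is at least $\xi\{y(x)-y(\xi)\}/(x-\xi)$, to which (20) applies. Counting the derivative, there are at most $K$ such terms.

The last term satisfies
$$2\hat b(1-y)\le2\hat b(1-y_0)\le\nu y_0+\frac{\eta\nu^2}{4x}.$$
Eventually $m_k\ge\nu-2K\ge\nu/2$. Combining these bounds,
$$-T_kf\ge\frac\nu2\Big(\frac{\eta\nu}x+j\Big)-\frac{\eta\nu^2}{4x}-\frac{CK\nu}x-\frac\nu2j\ge0$$
once $K/\nu$ is small enough. By (9), $\varphi_k\ge f(d_k)$, which is (19).

By (13) and the arithmetic–geometric mean inequality,
$$xy_0^2=b\,\frac{4(p+b)(q+b)}{(\nu+2b)^2}\le b .$$
If $d_k\ge\lambda+h$, then $x_k-\lambda^2\ge hd_k$, so $d_kj(x_k)\le9\eta\sqrt\nu$. Hence (19) gives $\psi_k\le\sqrt{b(x_k)}+10\eta\sqrt\nu$, and therefore
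$$\psi_k^2\le b(x_k)+C\eta\nu\qquad\text{whenever }d_k\ge\lambda+h.\tag{21}$$

**Step 5: few singular values lie near the threshold.** Let $N$ be the number of $d_k$ in $(\lambda,\lambda+h)$, and let $U_0,V_0$ contain the corresponding singular vectors. Let $P,Q$ be the projections onto the leading $K$ left and right singular vectors of $M$.

On $\mathcal G$, as in (14), the operator norms of $(I-P)H$ and $H(I-Q)$ are at most $\lambda-\sqrt\nu/30\le44\lambda/45$. Hence $\|Pu_k\|^2\ge c$ and $\|Qv_k\|^2\ge c$ whenever $d_k>\lambda$.

Consider
$$\Gamma(H)=\sum_k\min\{1,(d_k-\lambda)_+/h\}\,u_kv_k^\top .$$
This map is Lipschitz, being a multiple of a difference of two soft thresholding maps. It is also the gradient of a convex function, so its Jacobian is positive semidefinite. On the space of matrices $U_0SV_0^\top$ with $S$ symmetric, the Jacobian is $1/h$ times the identity. With $P_0=U_0^\top PU_0$ and $Q_0=V_0^\top QV_0$, it follows that
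$$\operatorname{div}(P\Gamma Q)\ge\frac{\operatorname{tr}P_0\operatorname{tr}Q_0+\operatorname{tr}(P_0Q_0)}{2h}\ge\frac{cN^2}h1_{\mathcal G}.$$
Since $\|\Gamma\|_{op}\le1$, Stein's lemma gives
$$\mathbb E\operatorname{div}(P\Gamma Q)=\mathbb E\langle PZQ,\Gamma\rangle\le\sqrt K\,\mathbb E\|PZQ\|_F\le K^{3/2}.$$
Consequently
$$\mathbb E[N^21_{\mathcal G}]\le ChK^{3/2}=C\eta^{-1}K^2\sqrt{K/\nu}=o(K^2).$$

Finally, each summand of $\mathcal E$ is at most $\lambda^2\le9\nu/4$. By (15) and (21),
$$\mathbb E[\mathcal E1_{\mathcal G}]\le C\eta K\nu+\lambda^2\,\mathbb E[N1_{\mathcal G}]+\lambda^2K\,\mathbb P(\Xi>\eta/8)=\{C\eta+o(1)\}K\nu .$$
As $\eta$ was arbitrary, (18) holds, and the theorem follows. ∎
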